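# Optimal Separations Between Private Multitask Learning and Private Metalearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator who personalizes models under differential privacy can answer each participant separately, or can publish one representation that everybody adapts. Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman showed that the second option can need $\Omega(\sqrt d)$ participants on $d$-dimensional data, while the first needs a number independent of $d$. We improve $\sqrt d$ to $d$ and prove that linear growth is the largest possible. We give an estimation problem and a classification problem with $O(d)$-bit samples on which jointly private multitask learning from $t$ tasks has error $O(\log(1/\delta)/(\varepsilon^2t))$. On the same problems, the optimal error of private metalearning and of billboard algorithms is $\Theta(\min\{1,d/(\varepsilon t)\})$. Conversely, for any bounded loss and any task family closed under taking subtuples, a jointly private learner for $m$ people with $b$-bit datasets yields a purely private billboard algorithm for $O(m^3b)$ people. For losses that can be estimated from samples the bound is $O(mb)$, which is tight. We also show that the largest gap between $1$-out-of-$t$ privacy and joint privacy is quadratic, up to logarithmic factors.

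## 1 Introduction

People with related learning tasks can help each other even when none of them has enough data to learn alone. Suppose that a company tunes hearing aids from a few recordings per customer. It could pool the recordings and send each customer their own settings. It could instead publish a base model that any customer, present or future, tunes at home. In both designs, what one customer receives is computed from other customers' recordings, so both call for differential privacy (DP). We ask how many more customers the second design can require.

**Frameworks for private personalization.** Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman [ABSSU24] formalized these designs and arranged them in a hierarchy:

$$
\boxed{\text{DP metalearning}}\;=\;\boxed{\text{DP billboard multitask}}\;\subsetneq\;\boxed{\text{joint DP multitask}}\;\subsetneq\;\boxed{1\text{-out-of-}t\text{ DP multitask}}
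$$

Their main result is the middle separation. At constant error and constant $\varepsilon$, their problems can be solved under joint DP (JDP) by $O(\log(1/\delta))$ people, whereas a billboard needs $\Omega(\sqrt d)$ people. That gap closes, up to logarithmic factors, once there are $d$ people. Their separation on the right requires $\varepsilon\to0$. Their results give no upper limit on either gap for other problems.

**Measuring the gaps.** We prove larger separations at both steps, together with general transformations showing that they are extremal.

1. A billboard or a metalearner can need $\Omega(d)$ people when JDP needs $O(\log(1/\delta))$. The ratio of order $d/\log(1/\delta)$ persists as the target error decreases.
2. The cost of moving to a billboard is at most linear in the bit length of a person's data, times a polynomial in the original number of people.
3. Protecting against collusion can square the number of people needed, even at $\varepsilon=1$. Up to logarithmic factors, it never costs more.

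### 1.1 Problem Formulation and Results

**Learning Objectives.** We use the definitions of [ABSSU24]. Person $i$ has a task distribution $P_i$ and a dataset $S_i\sim P_i^n$, drawn independently of the other datasets. All losses $\ell(P,g)$ take values in $[0,1]$.

**Definition 1.1 (Multitask learning).** An algorithm that maps $(S_1,\dots,S_t)$ to hypotheses $(g_1,\dots,g_t)$ has *error $\alpha$* on a family $\mathcal P^{(t)}$ of $t$-tuples of tasks if $\mathbb E\big[\frac1t\sum_i\ell(P_i,g_i)\big]\le\alpha$ for every tuple in the family.

**Definition 1.2 (Metalearning).** Let $(P_1,\dots,P_{t+1})$ be drawn from a metadistribution $\mathcal Q$. A pair of algorithms computes $h=\mathcal M_{\rm meta}(S_1,\dots,S_t)$ and then $g=\mathcal M_{\rm pers}(S_{t+1},h)$. Its *error* on $\mathcal Q$ is $\mathbb E[\ell(P_{t+1},g)]$.

To compare different numbers of people we need one family for each $t$. We call $(\mathcal P^{(t)})_{t\ge1}$ *hereditary* if $(P_{i_1},\dots,P_{i_m})\in\mathcal P^{(m)}$ whenever $(P_1,\dots,P_t)\in\mathcal P^{(t)}$ and $i_1,\dots,i_m$ are distinct. The estimation and classification families of [ABSSU24] are hereditary, as are all families in this paper.

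**Privacy Requirements for Personalized Models.** The unit of privacy is one person's entire dataset. Under *$1$-out-of-$t$ DP* the attacker sees the output of one other person. Under *JDP* the attacker sees the outputs of all other people. A *billboard algorithm* publishes a differentially private $h$, from which person $i$ computes $\mathcal M_{\rm pers}(S_i,h)$. A metalearner is private if $\mathcal M_{\rm meta}$ is.

**Technical Contributions.**

***A linear separation of JDP from billboards and metalearning.*** In the *indexed parity* problem, people belong to $K$ groups, and each group has a distribution over $d$-bit strings. Each person wants the mean of one parity of these bits, whereas in [ABSSU24] each wants the mean of one bit. The problem comes with a squared loss and a classification loss (Section 4). A sample has $2d+2+\lceil\log_2K\rceil$ bits.

**Theorem 1.3 (Main).** *Fix the number $n\ge1$ of samples per task. There is $\gamma_n>0$ such that the following holds for both losses and all $d\ge32$, $K\ge2$, $t\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,\gamma_n/t]$. Implied constants depend only on $n$.*

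1. *An efficient $(\varepsilon,\delta)$-JDP algorithm multitask learns indexed parity with error $O\big(K\log(1/\delta)/(\varepsilon^2t)\big)$.*
2. *The optimal error of $(\varepsilon,\delta)$-DP billboard algorithms is*
$$\Theta\Big(\min\Big\{1,\frac{Kd}{\varepsilon t}\Big\}\Big).$$
*The same holds for $(\varepsilon,\delta)$-DP metalearning, in the worst case over exchangeable metadistributions.*
3. *The metalearning error remains $\Omega(\min\{1,Kd/t\})$ if $\varepsilon$ is raised to any value in $[1,d/8]$.*

The lower bound in [ABSSU24] uses uniformly random indices. No argument with a known index distribution can give a linear bound, because about $\sqrt d$ records suffice to answer any known workload on $\{0,1\}^d$ with constant average error [NTZ13]. We therefore make the indices secret as well. The strings lie in a random affine subspace, and the indices are parities that are constant on it. A single string from the subspace answers everybody's question, but we show that any useful public summary can be traced to one of the strings behind it.

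| Framework | Indexed mean estimation [ABSSU24] | Indexed classification [ABSSU24] | Indexed parity, $K=2$, both losses |
|---|---|---|---|
| Nonprivate, upper bound | $\frac1t$ | $\frac1{\sqrt t}$ | $\frac1t$ |
| JDP, upper bound | $\frac1{\varepsilon^2t}$ | $\frac1{\varepsilon\sqrt t}$ | $\frac1{\varepsilon^2t}$ |
| Billboard and metalearning, lower bound | $\frac d{\varepsilon^2t^2}$ | $\frac{\sqrt d}{\varepsilon t}$ | $\frac d{\varepsilon t}$ |
| Billboard and metalearning, upper bound | $\frac d{\varepsilon^2t^2}+\frac1t$ | $\frac{\sqrt d}{\varepsilon t}+\frac1{\sqrt t}$ | $\frac d{\varepsilon t}$ |

*Table 1: Errors for $\varepsilon\le1$ and one sample per task. We omit constants, $\log(1/\delta)$ factors and truncation at $1$. The two entries $d/(\varepsilon t)$ hide no logarithms.*

***Linear growth is the largest possible.*** Consider a hereditary problem with $b$-bit datasets that $m$ people can learn under JDP, or merely under $1$-out-of-$m$ DP. We show that $O(m^3b/(\varepsilon\beta^3))$ people can learn it with an $(\varepsilon,0)$-DP billboard, at additional error $\beta$ (Theorem 3.3). The loss may be any bounded function of the task and the hypothesis.

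If the loss can be estimated from a held-out sample, then $O(mb/\varepsilon)$ people suffice for constant $\beta$ (Theorem 3.4). Theorem 1.3 matches this in $m$, $b$ and $\varepsilon$ simultaneously. For arbitrary losses, we do not know the best exponent of $m$.

***A quadratic gap between $1$-out-of-$t$ DP and JDP.*** A $1$-out-of-$m$ DP learner yields a JDP learner with the same error for $O(m^2\log(1/\delta)/\varepsilon^2)$ people (Theorem 3.5). Section 5 shows that $\Omega(m^2/\log m)$ people can be necessary at $\varepsilon=1$.

### 1.2 Related Work

The closest work is [ABSSU24]. We use its frameworks and its reduction from metalearning to billboard learning. Our JDP algorithm for indexed parity and the proof in Appendix B extend its arguments. JDP, billboards and $1$-out-of-$t$ (marginal) DP originate in [KPRU14], [HHR+14] and [KMRR18]. Sanyal [San26] separates publishing a hypothesis from jointly private prediction in online learning, by a factor polylogarithmic in the horizon. Feldman, Lyu and Talwar [FLT26] rederive the $\sqrt d$ bound of [BUV14] for marginals from memorization bounds. We know of no earlier separation beyond $\sqrt d$ between the frameworks above.

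Dwork et al. [DNR+09] introduced traitor tracing as a source of lower bounds for privacy. Our hard instance is a binary, information-theoretic version of the linear tracing schemes of Kurosawa and Desmedt [KD98] and Boneh and Franklin [BF99]. Removing one key at a time is the idea behind black-box confirmation for such schemes [BF99, DFKY05]. Repeating records, padding and taking direct sums are standard ways to scale a privacy lower bound; see, for example, [DS26]. Privacy for the people who ask the queries is studied in [HRU13].

Our transformations publish a small synthetic dataset chosen by the exponential mechanism [MT07], following [BLR08] and [KLN+11]. Using other people's datasets as the representation comes from the nonprivate reduction of [ABB+24]. Lemma 3.2 is a form of the known principle that DP gives perfect generalization at quadratic cost [BGH+23, GKK+23]; we include a short proof of the version we need. The map $\mathcal A$ of Section 3 is a private prediction algorithm in the sense of [DF18].

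## 2 Privacy Definitions

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged. This implies $\mathbb E f(X)\le e^\varepsilon\,\mathbb E f(Y)+\delta B$ for every $f$ with values in $[0,B]$.

**Definition 2.1 ([DMNS06, KPRU14, KMRR18]).** Let $D,D'$ range over all pairs of inputs that differ only in the dataset of one person $i$. An algorithm $\mathcal M$ is

- *$(\varepsilon,\delta)$-DP* if always $\mathcal M(D)\approx_{\varepsilon,\delta}\mathcal M(D')$;
- *$(\varepsilon,\delta)$-JDP* if always $\mathcal M(D)_{-i}\approx_{\varepsilon,\delta}\mathcal M(D')_{-i}$;
- *$(\varepsilon,\delta)$-$1$-out-of-$t$ DP* if always $\mathcal M(D)_j\approx_{\varepsilon,\delta}\mathcal M(D')_j$ for each $j\ne i$.

**Fact 2.2 (See [DR14]).**

- *Group privacy.* If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ in $N$ people, then $\mathcal M(D)\approx_{N\varepsilon,\,Ne^{(N-1)\varepsilon}\delta}\mathcal M(D')$.
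- *Laplace noise.* Adding noise of scale $\Delta/\varepsilon$ to each coordinate of a vector with $\ell_1$ sensitivity $\Delta$ is $(\varepsilon,0)$-DP.
- *Gaussian noise.* If $\varepsilon\le1$, $\|v-v'\|_2\le\Delta$ and $\tau^2>2\Delta^2\ln(1.25/\delta)/\varepsilon^2$, then $\mathcal N(v,\tau^2I)\approx_{\varepsilon,\delta}\mathcal N(v',\tau^2I)$.
- *Composition.* For every $\delta>0$, running $r$ algorithms that are each $(\varepsilon_1,\delta_1)$-DP is $\big(\varepsilon_1\sqrt{2r\ln(1/\delta)}+r\varepsilon_1(e^{\varepsilon_1}-1),\ r\delta_1+\delta\big)$-DP.

**Fact 2.3 (Subsampling [BBG18]).** Running an $(\varepsilon,\delta)$-DP algorithm on a uniformly random $\rho$ fraction of the records, drawn without replacement, is $\big(\ln(1+\rho(e^\varepsilon-1)),\ \rho\delta\big)$-DP.

**Fact 2.4 (Exponential mechanism [MT07]).** Let $U$ be a score on a finite set $\mathcal H$, and suppose that changing one person changes each $U(z)$ by at most $\Delta$. Drawing $\hat z$ with probability proportional to $e^{\varepsilon U(z)/(2\Delta)}$ is $(\varepsilon,0)$-DP, and
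$$\mathbb E\,U(\hat z)\ge\max_zU(z)-\frac{2\Delta}{\varepsilon}\ln|\mathcal H|.$$

The inequality holds because the entropy of $\hat z$ is at most $\ln|\mathcal H|$ and at least $\frac{\varepsilon}{2\Delta}(\max U-\mathbb E\,U(\hat z))$.

**Fact 2.5 ([ABSSU24, Section 3]).** Let $\mathcal Q$ be an exchangeable distribution on $(t+1)$-tuples of tasks whose first $t$ entries always lie in $\mathcal P^{(t)}$. An $(\varepsilon,\delta)$-DP billboard algorithm with error $\alpha$ on $\mathcal P^{(t)}$ metalearns $\mathcal Q$ with error at most $e^\varepsilon\alpha+\delta$, using the same number of samples per task.

## 3 Learning in a Weaker Framework Implies Learning in a Stronger One

Throughout this section the family is hereditary, and $\mathcal M$ multitask learns $\mathcal P^{(m)}$ with error $\alpha$ from $n$ samples per task. We assume $t\ge m\ge2$. In Sections 3.1 and 3.2, datasets of $n$ samples lie in a set $\mathcal Z$ with $|\mathcal Z|\le2^b$, where $b\ge1$. The transformations in those two subsections are not computationally efficient.

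Define $\mathcal A(s;z_1,\dots,z_{m-1})$ as follows. Insert the dataset $s$ at a uniformly random position in the list of datasets $z_1,\dots,z_{m-1}$, run $\mathcal M$, and return the output at that position.

**Lemma 3.1.** *Let $(P_1,\dots,P_t)\in\mathcal P^{(t)}$, and let $(i,j_1,\dots,j_{m-1})$ be a uniformly random tuple of distinct people. Then $\mathbb E\,\ell\big(P_i,\mathcal A(S_i;S_{j_1},\dots,S_{j_{m-1}})\big)\le\alpha$. If $\mathcal M$ is $(1,\delta_0)$-$1$-out-of-$m$ DP, then $\mathcal A(s;\cdot)$ is $(1,\delta_0)$-DP for every $s$.*

*Proof.* The position of $i$ is uniform and independent of the ordered tuple of people given to $\mathcal M$. The tasks of that tuple lie in $\mathcal P^{(m)}$, which gives the first claim. The second claim holds for each fixed position by definition, and mixtures preserve it. ∎

### 3.1 Arbitrary Losses

An arbitrary loss cannot be evaluated on data. We therefore choose a billboard that reproduces the *distribution* of each person's output. The first step is to show that a short list of datasets can do this. For $z\in\mathcal Z^k$ with $k\ge m$, let $\Psi_z(s)$ be the law of $\mathcal A(s;\cdot)$ applied to $m-1$ entries of $z$ drawn without replacement.

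**Lemma 3.2.** *Suppose that $\mathcal A(s;\cdot)$ is $(1,\delta_0)$-DP and that $z$ has i.i.d. entries. Let $\Phi(s)=\mathbb E_z\Psi_z(s)$. Then*
$$\mathbb E_z\,\mathrm{TV}\big(\Psi_z(s),\Phi(s)\big)\le\sqrt{2m^2/k+4m\delta_0}.$$

*Proof.* Let $\psi_z$ be the density of $\Psi_z(s)$ with respect to a common dominating measure, and put $\rho=m/k$. Suppose that $z,z'$ differ in one entry, and write $\psi,\psi'$ for their densities. By Fact 2.3, $\int(\psi-(1+2\rho)\psi')_+\le\rho\delta_0$.

On the set $\{\psi>\psi'\}$, put $\bar\psi=\min\{\psi,(1+2\rho)\psi'\}$. There,
$$(\sqrt\psi-\sqrt{\psi'})^2\le2(\sqrt\psi-\sqrt{\bar\psi})^2+2(\sqrt{\bar\psi}-\sqrt{\psi'})^2\le2(\psi-\bar\psi)+2\rho^2\psi'.$$
Adding the symmetric bound on $\{\psi'>\psi\}$ and using $\int\min\{\psi,\psi'\}\le1$ gives
$$\int(\sqrt\psi-\sqrt{\psi'})^2\le2\rho^2+4\rho\delta_0.$$

Now let $\tilde z$ be an independent copy of $z$. Apply the Efron–Stein inequality to $\sqrt{\psi_z}$ at each point of the output space, and integrate. This gives
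$$\mathbb E\int(\sqrt{\psi_z}-\sqrt{\psi_{\tilde z}})^2\le k(2\rho^2+4\rho\delta_0)=2m^2/k+4m\delta_0.$$
By convexity, $\mathbb E\,\mathrm{TV}(\Psi_z,\Phi)\le\mathbb E\,\mathrm{TV}(\Psi_z,\Psi_{\tilde z})$. By Cauchy–Schwarz, $\mathrm{TV}(\Psi_z,\Psi_{\tilde z})\le\|\sqrt{\psi_z}-\sqrt{\psi_{\tilde z}}\|_2$. Jensen's inequality finishes the proof. ∎

**Theorem 3.3.** *Let $\mathcal M$ be $(1,\delta_0)$-$1$-out-of-$m$ DP. For every $k\ge m$ and $\varepsilon>0$, an $(\varepsilon,0)$-DP billboard algorithm multitask learns $\mathcal P^{(t)}$ from $n$ samples per task with error*
$$\alpha+\frac{m^2}{2t}+\sqrt{\frac{2m^2}k+4m\delta_0}+\frac{2mkb}{\varepsilon t}.$$
*In particular, if $\varepsilon,\beta\in(0,1]$ and $\delta_0\le\beta^2/(32m)$, then $t=O(m^3b/(\varepsilon\beta^3))$ people suffice for error $\alpha+\beta$.*

*Proof.* For $D=(S_1,\dots,S_t)$, let $\Phi_D(s)$ be the law of $\mathcal A(s;S_{j_1},\dots,S_{j_{m-1}})$, where the indices are independent and uniform in $[t]$. The curator publishes $\hat z\in\mathcal Z^k$, drawn by the exponential mechanism with score
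$$U(z)=-\sum_{i=1}^t\mathrm{TV}\big(\Psi_z(S_i),\Phi_D(S_i)\big).$$
Person $i$ draws a hypothesis from $\Psi_{\hat z}(S_i)$.

Changing $S_j$ changes the $j$th term by at most $1$. It changes each other term by at most $(m-1)/t$, which bounds the probability that $j$ is among the sampled indices. Thus $U$ has sensitivity at most $m$, and Fact 2.4 gives privacy.

For accuracy, fix $D$ and draw the entries of $z$ independently from its empirical distribution. Then $\mathbb E_z\Psi_z(s)=\Phi_D(s)$ for every $s$. By Lemma 3.2, some $z$ has $-U(z)\le t\sqrt{2m^2/k+4m\delta_0}$. Fact 2.4 now gives
$$\frac1t\,\mathbb E[-U(\hat z)]\le\sqrt{2m^2/k+4m\delta_0}+\frac{2mkb}{\varepsilon t}.$$

If each person $i$ drew from $\Phi_D(S_i)$, the error would be at most $\alpha+m^2/(2t)$. Indeed, $m$ independent uniform indices are distinct except with probability $m^2/(2t)$, and Lemma 3.1 applies when they are. The loss lies in $[0,1]$, so drawing from $\Psi_{\hat z}(S_i)$ instead adds at most $\mathbb E[-U(\hat z)]/t$.

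For the last claim, take $k=\lceil16m^2/\beta^2\rceil$, so that the square root is at most $\beta/2$. ∎

### 3.2 Observable Losses

Call a loss *observable* if $\ell(P,g)=\mathbb E_{W\sim P}[\phi(W,g)]-r(P)$ for a known function $\phi$ with values in $[0,1]$ and some function $r$. Excess classification error is observable. So is the normalized squared error for the mean of a $\pm1$ function of a sample. For such losses $\mathcal M$ does not have to be private.

**Theorem 3.4.** *If the loss is observable, then for every $\varepsilon>0$ an $(\varepsilon,0)$-DP billboard algorithm multitask learns $\mathcal P^{(t)}$ from $n+1$ samples per task with error*
$$\alpha+\frac mt+\frac{2mb}{\varepsilon t}+\sqrt{\frac{mb}t}.$$

*Proof.* Split the data of person $i$ into $S_i\in\mathcal Z$ and one further sample $W_i$. Publish $\hat z\in\mathcal Z^{m-1}$, drawn by the exponential mechanism with the sensitivity-$1$ score
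$$U(z)=-\sum_i\mathbb E_{\mathcal A}\,\phi\big(W_i,\mathcal A(S_i;z)\big).$$
Person $i$ outputs $\mathcal A(S_i;\hat z)$.

Let $\bar U(z)=\mathbb E[U(z)\mid S_1,\dots,S_t]$. Up to a term independent of $z$, the quantity $-\bar U(z)$ is the total loss when $z$ is published. Given the $S_i$, the score $U(z)$ is a sum of $t$ independent terms in $[-1,0]$. The maximal inequality from Hoeffding's lemma gives $\mathbb E\max_z(U(z)-\bar U(z))\le\sqrt{tmb}$.

Let $z^*$ consist of the datasets $S_j$ of $m-1$ random distinct people. It is independent of the $W_i$, so $\mathbb E\,U(z^*)=\mathbb E\,\bar U(z^*)$. With Fact 2.4 we obtain
$$\mathbb E\,\bar U(\hat z)\ge\mathbb E\,\bar U(z^*)-2mb/\varepsilon-\sqrt{tmb}.$$
A uniformly random person is among those chosen for $z^*$ with probability less than $m/t$. By Lemma 3.1, publishing $z^*$ therefore has error at most $\alpha+m/t$. ∎

By Fact 2.5, the algorithms of Theorems 3.3 and 3.4 also metalearn every exchangeable distribution on $\mathcal P^{(t+1)}$, with the error multiplied by $e^\varepsilon$.

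### 3.3 From $1$-out-of-$t$ DP to JDP

**Theorem 3.5.** *Let $\mathcal M$ be $(1,\delta_0)$-$1$-out-of-$m$ DP, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. If $t-1\ge32m^2\ln(3/\delta)/\varepsilon^2$, then an $(\varepsilon,\delta+m\delta_0)$-JDP algorithm multitask learns $\mathcal P^{(t)}$ with error $\alpha$.*

*Proof.* Independently for each $i$, run $\mathcal A(S_i;\cdot)$ on $m-1$ of the other people, drawn without replacement. Lemma 3.1 bounds the error by $\alpha$.

Put $\rho=(m-1)/(t-1)$ and fix a person $j$. By Fact 2.3, each output $i\ne j$ is $(\varepsilon_1,\rho\delta_0)$-DP as a function of $S_j$, where $\varepsilon_1\le e^{\varepsilon_1}-1\le2\rho$. Composing these $t-1$ outputs gives additive term at most $\delta+m\delta_0$ and privacy parameter at most
$$2m\sqrt{\frac{2\ln(1/\delta)}{t-1}}+\frac{4m^2}{t-1}\le\frac\varepsilon2+\frac{\varepsilon^2}8\le\varepsilon.\qquad∎$$

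## 4 Indexed Parity

**The problem.** For $q,x\in\mathbb F_2^d$, let $\chi_q(x)=(-1)^{\langle q,x\rangle}$. Each group $c\in[K]$ has a distribution $X_c$ on $\mathbb F_2^d$. Person $i$ has a group $c_i$ and an index $q_i\in\mathbb F_2^d$, and is interested in
$$p_i=\mathbb E_{x\sim X_{c_i}}[\chi_{q_i}(x)].$$

A sample from $P_i$ is $(c_i,q_i,x,u,y)$. To generate it, independently draw $x\sim X_{c_i}$, a uniform label $y\in\{\pm1\}$, and a sign $w$ with mean $p_i$. Then set $u=wy$.

The family $\mathcal P^{(t)}_{\rm par}$ consists of the tuples for which there are $a_1,\dots,a_K\in\mathbb F_2^d$ with
$$p_i=\sigma_i/2,\qquad\text{where }\sigma_i:=\chi_{q_i}(a_{c_i}),\qquad\text{for all }i\in[t].$$
This condition restricts only the accuracy requirement. Privacy must hold on all inputs.

An estimate $\hat p\in[-1,1]$ and a classifier $f:\{\pm1\}\to\{\pm1\}$ have losses
$$\ell_{\rm mean}(P_i,\hat p)=\tfrac14(\hat p-p_i)^2,\qquad\ell_{\rm class}(P_i,f)=\Pr[f(u)\ne y]-\min_{f'}\Pr[f'(u)\ne y].$$

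**Reduction to signs.** Put $v(\hat p)=\mathrm{sign}(\hat p)$, with $\mathrm{sign}(0)=1$, and put $v(f)=(f(1)-f(-1))/2$. Since $u$ is uniform and independent of $w$, we have $\mathbb E[f(u)y]=p_iv(f)$. Hence $\ell_{\rm class}(P_i,f)=(1-\sigma_iv(f))/4$. An estimate with the wrong sign has loss at least $1/16$. So for both losses and every hypothesis $g$,
$$\ell(P_i,g)\ge\frac1{16}\cdot\frac{1-\sigma_iv(g)}2.\tag{1}$$

Conversely, a guess $\hat\sigma_i\in\{\pm1\}$ gives the estimate $\hat\sigma_i/2$ and the classifier $u\mapsto\hat\sigma_iu$. Both have loss at most $\frac12\mathbf 1\{\hat\sigma_i\ne\sigma_i\}$. For the upper bounds it thus suffices to count wrong guesses. Every statement in this section holds for both losses.

### 4.1 Upper Bounds

Our algorithms use only the part $(c_i,q_i,x_i)$ of each person's first sample. Let $N_c$ be the size of group $c$, and define
$$B_i=\sum_{j:\,c_j=c_i}\chi_{q_i}(x_j).$$
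Then $\sigma_iB_i$ has mean $N_{c_i}/2$ and variance at most $N_{c_i}$.

**Proposition 4.1 (Nonprivate upper bound).** *There is an algorithm with error $2K/t$ on $\mathcal P^{(t)}_{\rm par}$.*

*Proof.* By Chebyshev's inequality, $\mathrm{sign}(B_i)$ is wrong with probability at most $4/N_{c_i}$. So each group contributes at most $4$ wrong guesses in expectation. ∎

**Theorem 4.2 (JDP upper bound).** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, an efficient $(\varepsilon,\delta)$-JDP algorithm has error $192K\ln(3/\delta)/(\varepsilon^2t)$ on $\mathcal P^{(t)}_{\rm par}$.*

*Proof.* Put $L=\ln(3/\delta)$ and $\tau^2=32L/\varepsilon^2$. Using independent noise throughout, compute
$$\hat N_c=\max\{1,\ N_c+4L/\varepsilon+\mathrm{Lap}(4/\varepsilon)\},\qquad\hat B_i=B_i+\mathcal N(0,\tau^2\hat N_{c_i}).$$
Person $i$ receives $\mathrm{sign}(\hat B_i)$.

*Privacy.* Suppose that the sample of person $i$ changes, and let $c,c'$ be its old and new groups. The vector $\hat N$ is $(\varepsilon/2,0)$-DP. Call $\hat N$ *good* if, in each of the groups $c$ and $c'$, it is at least the number of members other than $i$. On either input, this fails with probability at most $e^{-L}=\delta/3$.

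Fix a good $\hat N$. If $c=c'$, then for $j\neq i$ the sum $B_j$ changes only in that group, and by at most $2$. If $c\ne c'$, it changes only in those two groups, and by at most $1$. Either way, the vector $\big(B_j/\sqrt{\hat N_{c_j}}\big)_{j\ne i}$ moves by at most $2$ in $\ell_2$. By Fact 2.2, the conditional laws of the other people's outputs are $(\varepsilon/2,\delta/2)$-close.

Let $E$ be an event about these outputs, and let $\pi'(\hat N)$ be its conditional probability on the new input. Then
$$\Pr_{\rm old}[E]\le\frac\delta3+\frac\delta2+e^{\varepsilon/2}\,\mathbb E_{\rm old}[\pi'(\hat N)]\le\delta+e^\varepsilon\Pr_{\rm new}[E].$$

*Accuracy.* A group with $N_c<\tau^2$ contributes fewer than $\tau^2$ wrong guesses. Otherwise $\mathbb E\hat N_c\le N_c+8L/\varepsilon\le2N_c$, so $\mathrm{Var}(\hat B_i)\le3\tau^2N_c$. Each guess in the group is then wrong with probability at most $12\tau^2/N_c$. The expected number of wrong guesses is at most $12\tau^2K$, so the error is at most $6\tau^2K/t$. ∎

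**Theorem 4.3 (Billboard upper bound).** *For every $\varepsilon>0$, an $(\varepsilon,0)$-DP billboard algorithm has error $(9d/\varepsilon+2)K/t$ on $\mathcal P^{(t)}_{\rm par}$.*

*Proof.* Publish $\hat a\in(\mathbb F_2^d)^K$, drawn by the exponential mechanism with score
$$U(z)=\sum_i\chi_{q_i}(z_{c_i})\,B_i/N_{c_i}.$$
Person $i$ guesses $\chi_{q_i}(\hat a_{c_i})$.

A group of size $N$ contributes $1/N$ times a sum of $N^2$ signs, or $0$ if it is empty. Adding a member changes this contribution by at most $\frac{2N+1}{N+1}+\frac N{N+1}\le3$. So replacing a person changes $U$ by at most $6$. By Fact 2.4, the algorithm is private, and the true vector $a$ satisfies
$$\mathbb E[U(a)-U(\hat a)]\le12Kd\ln2/\varepsilon\le9Kd/\varepsilon.$$

Let $I$ be the set of people who guess wrongly. Put $\eta_i=\sigma_iB_i/N_{c_i}-\frac12$, so that $\mathbb E\sum_i\eta_i^2\le K$. Since $1+2\eta\ge\frac12-2\eta^2$ for all real $\eta$,
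$$U(a)-U(\hat a)=\sum_{i\in I}(1+2\eta_i)\ge\frac{|I|}2-2\sum_i\eta_i^2.$$
Hence $\mathbb E|I|\le18Kd/\varepsilon+4K$. ∎

**Corollary 4.4 (Metalearning upper bound).** *For $\varepsilon\in(0,1]$, an $(\varepsilon,0)$-DP metalearner has error $O(Kd/(\varepsilon t))$ on every exchangeable distribution over $\mathcal P^{(t+1)}_{\rm par}$.*

*Proof.* Apply Fact 2.5 to Theorem 4.3. ∎

### 4.2 A Linear Tracing Lemma

The next lemma takes the place of the fingerprinting lemmas in [ABSSU24]. An algorithm receives strings, which we call *keys*, that all give the same value $\sigma$ to a hidden parity $q$. Publishing any one key would let a holder of $q$ recover $\sigma$. The lemma shows that a private algorithm gives that holder almost no advantage unless it has linearly many keys.

**Lemma 4.5.** *Let $H\subseteq\mathbb F_2^d$ be an affine subspace of positive dimension, and define*
$$V=\{q:\chi_q\text{ is constant on }H\},\qquad\kappa=\sqrt{\frac{|V|}{2^d-|V|}}.$$
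*Consider a randomized algorithm that maps $x\in H^r$ to a function $F_x:\mathbb F_2^d\to[-1,1]$. Suppose that $F_x\approx_{\varepsilon_k,\delta_k}F_{x'}$ whenever $x,x'$ differ only in entry $k$.*

*Draw $q\in\mathbb F_2^d\setminus V$ and $\sigma\in\{\pm1\}$ uniformly and independently. Then draw $x_1,\dots,x_r$ independently and uniformly from $\{z\in H:\chi_q(z)=\sigma\}$. We have*
$$\mathbb E[\sigma F_x(q)]\le\sum_{k=1}^r\big(e^{\varepsilon_k}2^{k-1}\kappa+\delta_k\big).$$

The proof is in Appendix A.1.

### 4.3 Lower Bounds

The following two results are proved in Appendix A.2.

**Theorem 4.6 (Metalearning lower bound).** *Let $d\ge32$, $K\ge2$, $n,t\ge1$, $0<\varepsilon\le d/8$ and $0\le\delta\le1/(16nt)$. Put $\bar\varepsilon=\min\{\varepsilon,1\}$. There is an exchangeable distribution on $\mathcal P^{(t+1)}_{\rm par}$ on which every $(\varepsilon,\delta)$-DP metalearner with $n$ samples per task has error at least*
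$$\frac{4^{-n}}{640}\min\Big\{1,\ \frac{(K-1)\lfloor d/8\rfloor}{8n\bar\varepsilon t}\Big\}.$$

**Corollary 4.7 (Billboard lower bound).** *For each $n$ there is $\gamma_n\in(0,1/(16n)]$ such that the following holds for $d\ge32$, $K\ge2$, $\varepsilon\in(0,1]$ and $\delta\le\gamma_n/t$. Every $(\varepsilon,\delta)$-DP billboard algorithm with $n$ samples per task has error at least $(\gamma_n/e)\min\{1,Kd/(\varepsilon t)\}$ on $\mathcal P^{(t)}_{\rm par}$.*

Together with Section 4.1, these results prove Theorem 1.3. They have two further consequences.

First, Theorem 3.4 is tight at every sufficiently small constant error. For $K\le2^d$, Proposition 4.1 gives a learner with $m=O(K)$ people and $b=O(d)$ bits each. By Corollary 4.7 with $n=2$, a billboard needs $\Omega(Kd/\varepsilon)=\Omega(mb/\varepsilon)$ people.

Second, the equality in the hierarchy fails for large $\varepsilon$. At $\varepsilon=d/8$, Theorem 4.3 gives billboard multitask error $74K/t$, while metalearning still has error $\Omega(\min\{1,Kd/t\})$.

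## 5 Block Mean Estimation

**The problem.** All people share a product distribution on $\{\pm1\}^d$ with mean $p$. The coordinates are divided into fixed blocks of size $k$. Person $i$ has one sample, which consists of a draw from this distribution and the name of their block $J_i$. An estimate $\hat p\in[-1,1]^{J_i}$ has loss $\frac1{4k}\sum_{j\in J_i}(\hat p_j-p_j)^2$. The case $k=1$ is the indexed mean estimation problem of [ABSSU24].

**Theorem 5.1 ($1$-out-of-$t$ upper bound).** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, an $(\varepsilon,\delta)$-$1$-out-of-$t$ DP algorithm has error $\frac{2k\ln(2/\delta)}{\varepsilon^2t^2}+\frac1{4t}$.*

*Proof.* When another person changes, the empirical mean of block $J_i$ moves by at most $2\sqrt k/t$ in $\ell_2$. Add Gaussian noise of variance $8k\ln(2/\delta)/(\varepsilon t)^2$ to each coordinate, clip to $[-1,1]$, and send the result to person $i$. Fact 2.2 gives privacy. The sampling variance of each coordinate is at most $1/t$, and clipping cannot increase the error. ∎

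**Theorem 5.2 (JDP lower bound).** *If $d\ge kt$, $\varepsilon\in(0,1]$ and $\delta\le1/(48t)$, then every $(\varepsilon,\delta)$-JDP algorithm has error $\Omega(\min\{1,k/(\varepsilon^2t)\})$.*

The proof is in Appendix B. Take $d=k^2$, $\varepsilon=1$, $\delta=1/(48k)$ and a small constant target error. Then $m=O(\sqrt{k\log k})$ people suffice under $1$-out-of-$m$ DP. JDP needs more than $k=\Omega(m^2/\log m)$ people. So the exponent $2$ in Theorem 3.5 cannot be lowered.

## A Proofs from Section 4

### A.1 Proof of the Tracing Lemma

*Proof of Lemma 4.5.* We pass to a reference experiment in which the keys are independent of each other and of $(q,\sigma)$, and are uniform on $H$. Write $\mathbb E_0$ for its expectation. For $q\notin V$, the function $\chi_q$ is balanced on $H$. So the real experiment has density $\Lambda_r$ with respect to the reference experiment, where
$$\Lambda_k=\prod_{j\le k}\big(1+\sigma\chi_q(x_j)\big),\qquad\Lambda_0=1.$$

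We have $\sigma(\Lambda_k-\Lambda_{k-1})=\chi_q(x_k)\Lambda_{k-1}$ and $\mathbb E_0[\sigma F_x(q)]=0$. Telescoping gives
$$\mathbb E[\sigma F_x(q)]=\mathbb E_0[\sigma F_x(q)\Lambda_r]=\sum_{k=1}^r\mathbb E_0\,T_k(F_x,x),\tag{2}$$
where, for a fixed function $F$ and fixed keys $x$,
$$T_k(F,x)=\mathbb E_{q,\sigma}\big[F(q)\chi_q(x_k)\Lambda_{k-1}\big].$$

We first show that $T_k$ is small when $F$ does not depend on $x_k$. Fix $F$ and $x_1,\dots,x_{k-1}$, and expand $T_k^2$ using an independent copy $(q',\sigma')$. The average of $\chi_{q+q'}$ over $H$ vanishes unless $q+q'\in V$. Also $|F|\le1$ and $0\le\Lambda_{k-1}\le2^{k-1}$. Hence
$$\mathbb E_{x_k\sim H}\big[T_k(F,x)^2\big]\le4^{k-1}\Pr[q+q'\in V]=4^{k-1}\kappa^2.\tag{3}$$

Next we use privacy. For fixed $x$, the map $F\mapsto|T_k(F,x)|$ takes values in $[0,Z(x)]$, where $Z(x)=\mathbb E_{q,\sigma}\Lambda_{k-1}$. Note that $\mathbb E_0Z=1$. Let $x'$ be $x$ with its $k$th entry redrawn uniformly from $H$. Apply the privacy assumption to each fixed pair $x,x'$ and then average:
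$$\mathbb E_0|T_k(F_x,x)|\le e^{\varepsilon_k}\,\mathbb E_0|T_k(F_{x'},x)|+\delta_k.$$
The key $x_k$ is independent of $(F_{x'},x_1,\dots,x_{k-1})$. So (3) bounds the expectation on the right by $2^{k-1}\kappa$. Substituting into (2) proves the lemma. ∎

### A.2 Lower Bounds

*Proof of Theorem 4.6.* Put
$$s=\lfloor d/8\rfloor,\qquad\lambda=\min\Big\{\frac1{K-1},\ \frac s{8n\bar\varepsilon t}\Big\}.$$

**The metadistribution.** Independently for each group $c<K$, draw a uniformly random linearly independent tuple $q_{c,1},\dots,q_{c,s}$ and uniform signs $\sigma_{c,1},\dots,\sigma_{c,s}$. Let
$$W_c=\{x:\chi_{q_{c,l}}(x)=\sigma_{c,l}\text{ for all }l\in[s]\}.$$
The distribution $X_c$ returns a uniform element of $\mathbb F_2^d$ with probability $1/2$, and a *key* otherwise. Keys are generated as follows.

- If $\varepsilon\le1$, a list of $s$ independent uniform elements of $W_c$ is drawn once. A key is a uniformly random entry of this list.
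- If $\varepsilon>1$, each key is a fresh uniform element of $W_c$.

Group $K$ is padding. Its distribution is the equal mixture of the uniform distribution and the point mass at $0$, and all its members have one fixed nonzero index.

Given these choices, the $t+1$ tasks are i.i.d. For each $c<K$ and $l\in[s]$, a task has *type* $(c,l)$ with probability $\lambda/s$, meaning that its group is $c$ and its index is $q_{c,l}$. With the remaining probability it is the padding task.

This distribution is exchangeable. A task of type $(c,l)$ has mean $\sigma_{c,l}/2$, because $q_{c,l}\ne0$. So the tuple lies in $\mathcal P^{(t+1)}_{\rm par}$, as witnessed by any $a_c\in W_c$ together with $a_K=0$. We generate the sign $w$ in each sample with a fair coin: it is either the task's true sign or a uniform sign.

**The test task.** Suppose that the test task has type $(c,l)$, and write $q=q_{c,l}$ and $\sigma=\sigma_{c,l}$. With probability $4^{-n}$, every $x$ and every $w$ in its dataset comes from the uniform component. The dataset then consists of $(c,q)$ and independent uniform bits.

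For a representation $h$ and any index $q'$, let $F_h(q')\in[-1,1]$ be the expectation of $v(\mathcal M_{\rm pers}(S,h))$, where $S$ is such a dataset with group $c$ and index $q'$. Define
$$\varphi(h)=\frac{1-\sigma F_h(q)}2\in[0,1].$$
Let $D$ be the training data and let $h=\mathcal M_{\rm meta}(D)$. We will show that, for every $(c,l)$,
$$\mathbb E\,\varphi(h)\ge1/40.\tag{4}$$
The test type and the test coins are independent of the group parameters and of $D$. So (1) and (4) bound the error below by $(K-1)\lambda\,4^{-n}/640$, which is the claimed bound.

**Removing the people who hold $q$.** Let $N_0$ be the number of training tasks of type $(c,l)$. Form $D^\circ$ from $D$ by replacing their datasets with a fixed dataset, and let $h^\circ=\mathcal M_{\rm meta}(D^\circ)$.

We have $\mathbb EN_0=t\lambda/s\le1/(8\bar\varepsilon)$. By Markov's inequality, the event $G=\{\varepsilon N_0\le1\}$ has probability at least $7/8$. (When $\varepsilon>1$, it is the event $N_0=0$.) Fix the group parameters, the types and the data, and suppose that $G$ holds. Group privacy gives
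$$\mathbb E\varphi(h^\circ)\le e\,\mathbb E\varphi(h)+e\,t\delta,$$
where the expectations are over the algorithm's randomness. Averaging over everything else yields
$$\mathbb E\,\varphi(h)\ge\frac1e\Big(\mathbb E\,\varphi(h^\circ)-\frac18\Big)-t\delta.\tag{5}$$

**Tracing the keys.** Let $\omega$ consist of:

- the parameters and keys of all groups other than $c$;
- the pairs $(q_{c,l'},\sigma_{c,l'})$ for $l'\ne l$;
- the types of the training tasks;
- for each training sample, its mixture coins, its uniform components, its label $y$, and, when $\varepsilon\le1$, the list position of its key.

Condition on $\omega$, and let
$$H=\{x:\chi_{q_{c,l'}}(x)=\sigma_{c,l'}\text{ for all }l'\ne l\}.$$
The space $V$ of Lemma 4.5 is the span of these $s-1$ indices. The conditional law of $q$, $\sigma$ and the keys of group $c$ is exactly the one in that lemma.

Given $\omega$, the dataset $D^\circ$ is a function of these keys alone, because all people of type $(c,l)$ have been replaced. This function is defined for every tuple of keys in $H$, and $\mathcal M_{\rm meta}$ is private on all inputs. Thus Lemma 4.5 applies to the map from the keys to $F_{h^\circ}$. Since $|V|=2^{s-1}$, we have $\kappa^2\le2^{s-d}$, and therefore
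$$2^s\kappa\le2^{-5d/16}.$$

*Case $\varepsilon\le1$.* There are $r=s$ keys. Let $M_k$ be the number of training people who receive entry $k$ of the list. It is determined by $\omega$. By group privacy we may take $\varepsilon_k=M_k\varepsilon$ and $\delta_k=M_ke^{(M_k-1)\varepsilon}\delta$.

Over the choice of $\omega$, we have $M_k\sim\mathrm{Bin}(t,\theta)$ with $\theta\le n\lambda/(2s)$. In particular $t\theta\le1/(16\varepsilon)$. Using $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb E\,e^{\varepsilon M_k}=\big(1+\theta(e^\varepsilon-1)\big)^t\le2,\qquad\mathbb E\,M_ke^{\varepsilon(M_k-1)}=t\theta\big(1+\theta(e^\varepsilon-1)\big)^{t-1}\le2t\theta.$$
Averaging the bound of Lemma 4.5 over $\omega$ gives
$$\mathbb E[\sigma F_{h^\circ}(q)]\le2^{s+1}\kappa+2st\theta\delta\le2^{-9}+nt\delta\le\tfrac14.$$

*Case $\varepsilon>1$.* Let $r\le nt$ be the number of training samples in group $c$ that contain a key. It is determined by $\omega$. Each key affects at most one person, so we may take $(\varepsilon_k,\delta_k)=(\varepsilon,\delta)$.

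Since $\mathbb Er=nt\lambda/2\le s/16$, we have $r\le s$ except with probability $1/16$. Also $e^\varepsilon\le e^{d/8}\le2^{3d/16}$. Therefore
$$\mathbb E[\sigma F_{h^\circ}(q)]\le\tfrac1{16}+e^\varepsilon2^s\kappa+nt\delta\le\tfrac1{16}+2^{-d/8}+\tfrac1{16}\le\tfrac14.$$

In both cases $\mathbb E\varphi(h^\circ)\ge3/8$. By (5), $\mathbb E\varphi(h)\ge\frac1{4e}-\frac1{16}>\frac1{40}$, which proves (4). ∎

*Proof of Corollary 4.7.* We have $K-1\ge K/2$ and $\lfloor d/8\rfloor\ge d/16$. So we can choose $\gamma_n\le1/(16n)$ such that the bound in Theorem 4.6 is at least $2\gamma_nR$, where $R=\min\{1,Kd/(\varepsilon t)\}$. By Fact 2.5, a billboard algorithm with error $\alpha$ satisfies $e^\varepsilon\alpha+\delta\ge2\gamma_nR$. Since $R\ge1/t$, we have $\delta\le\gamma_nR$. Hence $\alpha\ge\gamma_nR/e$. ∎

## B Proofs from Section 5

We use the fingerprinting lemma of [BSU17], which is also proved in [ABSSU24, Appendix B.1]. It states that if $p$ is uniform on $[-1,1]$ and $x_1,\dots,x_t$ are independent signs with mean $p$, then every $f:\{\pm1\}^t\to[-1,1]$ satisfies
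$$\mathbb E\Big[(f(x)-p)\sum_i(x_i-p)+(f(x)-p)^2\Big]\ge\frac13.$$

*Proof of Theorem 5.2.* Draw $p$ uniformly from $[-1,1]^d$, and give the people fixed distinct blocks $J_1,\dots,J_t$. Let $J$ be the union of these blocks. For $j\in J$, let $\hat p_j$ be the estimate sent to the owner of coordinate $j$. If the algorithm has error $\alpha$, then
$$\eta:=\frac1{tk}\sum_{j\in J}\mathbb E(\hat p_j-p_j)^2\le4\alpha.$$

Put $C_{ij}=(\hat p_j-p_j)(x^{(i)}_j-p_j)$. Apply the fingerprinting lemma to each $j\in J$, conditioning on the other coordinates and on the algorithm's randomness. This gives
$$\sum_i\sum_{j\in J}\mathbb E\,C_{ij}\ge tk\Big(\frac13-\eta\Big).$$
By Cauchy–Schwarz, the terms with $j\in J_i$ contribute at most $tk\sqrt\eta$ in total.

For the remaining terms, let $T_i=\sum_{j\in J\setminus J_i}C_{ij}$. Define $T_i'$ by the same formula, but with the estimates from a run in which the sample of person $i$ is replaced by an independent copy. Given $p$ and those estimates, the variables $x^{(i)}_j-p_j$ are independent, centered and of variance at most $1$. Hence $\mathbb ET_i'=0$ and $\mathbb E[T_i'^2]\le tk\eta$.

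Both statistics are bounded by $4tk$ in absolute value, and they involve only the outputs of people other than $i$. Applying JDP to their positive and negative parts gives
$$\mathbb ET_i\le\sinh(\varepsilon)\,\mathbb E|T_i'|+8tk\delta\le2\varepsilon\sqrt{tk\eta}+8tk\delta.$$

Sum over $i$, divide by $tk$, and use $8t\delta\le1/6$. We obtain
$$\frac16\le\eta+\sqrt\eta+2\varepsilon\sqrt{t\eta/k}.$$
One of the three terms on the right is at least $1/18$. Therefore $\alpha\ge\eta/4=\Omega(\min\{1,k/(\varepsilon^2t)\})$. ∎
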